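# Universal inequalities for minimum partial entropy productions in linear irreversible thermodynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a multipartite Markov jump process performs a given state transition, every group of subsystems has its own minimum partial entropy production. We ask which collections of these minima can occur. In linear irreversible thermodynamics, with any finite number of states per subsystem, we prove that they fill an explicit semidefinite cone, except possibly for boundary points. For up to three subsystems, this cone is described by the total balancedness inequalities of cooperative game theory. Four subsystems obey a further law: four angles determined by the minima add up to at least $\pi/2$. This law is sharp already for binary subsystems, and it implies that no finite list of linear inequalities is complete. It fails for overdamped Langevin systems driven over a finite distance. For those systems, with subsystems of arbitrary dimension, total balancedness is the only constraint up to closure. We also characterize, up to closure, the partial entropy productions of the large-penalty Nash equilibria in the linear regime, for any finite list of penalty ratios.

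## I. Introduction

A system that changes its state in a finite time must dissipate. Stochastic thermodynamics measures this cost by the entropy production [1,2], and optimal transport theory gives its minimum for a prescribed transition [3–6]. If the system is made of subsystems that jump one at a time, the cost splits into nonnegative partial entropy productions [7,8]. The protocol that is cheapest for one subsystem is usually not the cheapest for another.

This conflict is well understood for two subsystems. Nakazato and Ito bounded a partial entropy production by the Wasserstein distance between marginals [9]. Fujimoto and Ito [10] solved a game between two binary subsystems near equilibrium and found
$$
\Sigma^{\min}_{\rm tot}=\Sigma_X^{\min}+\Sigma_Y^{\min}+\Sigma_{XY},\qquad \Sigma_{XY}\ge0, \tag{1}
$$
where $\Sigma_{XY}$ is their shared minimum entropy production. They left the trade-off among several subsystems open. Kamijima and coworkers then determined bipartite Pareto fronts for jump processes with bounded activity [11] and for Langevin systems [12]. Maekawa and coworkers developed a Wasserstein geometry for the subsystems of a bipartite jump process [13]. For many subsystems, Tasnim and Wolpert derived speed limits that use the dependency structure of the rates [14].

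These works bound or compute the costs of a given system. Equation (1) suggests a different question, because it is a relation among minima that resembles the nonnegativity of mutual information. With $n$ subsystems there are $2^n-1$ groups, each with its own minimum. What are all the relations among these numbers? For Shannon entropies, the elementary inequalities are complete for three variables, new ones appear for four [15], and infinitely many are then needed [16]. To our knowledge, the question has not been posed for minimum entropy productions.

In this study, we answer it, up to closure, for every $n$ in linear irreversible thermodynamics. As for Shannon entropies, the elementary inequalities stop being complete at four subsystems. Here, however, one semidefinite condition generates all the missing laws. We give a four-subsystem law in closed form and saturate it by gluing together two Nash equilibria of the model of Ref. [10]. We also solve the corresponding problem for Langevin systems beyond linear response, where the additional laws disappear.

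## II. Setup

### A. Markov jump process in multipartite model

The system has subsystems $i\in[n]=\{1,\dots,n\}$, each with finitely many states. Its state is $x=(x_1,\dots,x_n)\in\mathcal X$. An edge joins two states that differ in exactly one coordinate and has an arbitrary fixed orientation. Let $\mathcal E_i$ be the set of edges that change $x_i$. We assume that, for every value of the other coordinates, these edges connect all values of $x_i$.

The master equation is $dp/dt=\mathsf BJ$, where $\mathsf B$ is the incidence matrix and $J$ is the probability flow. Near detailed balance, the thermodynamic force on an edge is $\alpha_eJ_e$ to leading order. The fixed number $\alpha_e>0$ is the reciprocal of the Onsager coefficient [1,10], and we call $1/\alpha_e$ the conductance.

We take the duration of the process as the unit of time. Replacing a flow by its time average preserves the final state and does not increase any $\int dt\,J_e^2$. It therefore suffices to consider constant flows. The partial entropy productions and the task are
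$$
\Sigma_i(J)=\sum_{e\in\mathcal E_i}\alpha_eJ_e^2,\qquad \mathsf BJ=\delta p:=p^{\rm f}-p^{\rm i}. \tag{2}
$$

A *model* consists of such a network, positive coefficients $\alpha_e$, and a vector $\delta p$ with zero sum. Any positive coefficients arise from symmetric rates with a uniform equilibrium distribution. Rescaling $\delta p$ multiplies all costs by a common factor. We thus regard $\delta p$ as the leading coefficient of a small change and do not restrict its size.

### B. Game-theoretical formulation

A *group* is a nonempty set $S\subseteq[n]$. Its minimum partial entropy production is
$$
m_S:=\min_{\mathsf BJ=\delta p}\ \sum_{i\in S}\Sigma_i(J). \tag{3}
$$
We call $m=(m_S)_S$ the *profile* of the model, and write $m_{12}$ for $m_{\{1,2\}}$, and so on. Let $\mathcal P_n$ be the set of profiles of all models with $n$ subsystems. For $n=2$, the profile consists of the three minima in Eq. (1).

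Some inequalities follow from the definition alone. Evaluating each $m_T$ on a flow that is optimal for $S$ gives
$$
\sum_{T\subseteq S}w_Tm_T\le m_S\quad\text{if }w_T\ge0\text{ and }\sum_{T\ni i}w_T\le1\text{ for all }i\in S. \tag{4}
$$
Let $\mathcal B_n$ be the polyhedral cone of nonnegative vectors that satisfy Eq. (4). Its elements are the nonnegative *totally balanced* games [17,18]. We have $\mathcal P_n\subseteq\mathcal B_n$.

We also consider the noncooperative game of Ref. [10] with $n$ players. Player $i$ chooses the flow on $\mathcal E_i$ to minimize
$$
C_i=\Sigma_i+\Lambda\lambda_iD,\qquad D=\frac12\sum_x\frac{(\mathsf BJ-\delta p)_x^2}{p^{\rm f}_x}, \tag{5}
$$
where $\lambda_i>0$ and $p^{\rm f}_x>0$. The Nash equilibrium is unique. We write $\Sigma_i^{\rm N}(\lambda)$ for its partial entropy productions in the limit $\Lambda\to\infty$. The number $m_S$ is the limiting Nash dissipation of $S$ when its members have equal penalties and the other players have much larger ones (Appendix A).

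## III. Overview of main results

Let $\mathcal K_n$ be the set of vectors $m$ for which there are real positive semidefinite matrices $\mathsf G_1,\dots,\mathsf G_n$, indexed by groups, such that
$$
(\mathsf G_i)_{ST}=0\ \text{ unless }i\in S\cap T,\qquad \sum_i(\mathsf G_i)_{ST}=m_T\ \text{ if }T\subseteq S. \tag{6}
$$

**Result 1 (any number of subsystems).** *The set $\mathcal K_n$ is a closed convex cone with nonempty interior, and*
$$
\operatorname{int}\mathcal K_n\subseteq\mathcal P_n\subseteq\mathcal K_n. \tag{7}
$$

Thus a continuous non-strict inequality holds for all models exactly when it holds on $\mathcal K_n$. Testing a linear inequality is a semidefinite program whose size depends only on $n$, although the number of states is unbounded.

**Result 2 (up to three subsystems).** *For $n\le3$, $\mathcal K_n=\mathcal B_n$. For $n=3$, a complete list of inequalities is*
$$
m_i\ge0,\quad m_{ij}\ge m_i+m_j,\quad m_{123}\ge m_{ij}+m_k,\quad 2m_{123}\ge m_{12}+m_{13}+m_{23}, \tag{8}
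$$
*where $\{i,j,k\}=\{1,2,3\}$.*

**Result 3 (four subsystems).** *Let $n\ge4$. Every $m\in\mathcal K_n$ with $m_{12},m_{23},m_{34}>0$ satisfies*
$$
\arccos\sqrt{\frac{m_{12}}{m_{123}}}+\arccos\sqrt{\frac{m_{23}}{m_{123}}}+\arccos\sqrt{\frac{m_{23}}{m_{234}}}+\arccos\sqrt{\frac{m_{34}}{m_{234}}}\ \ge\ \frac\pi2. \tag{9}
$$
*Conversely, take any five positive numbers for which the four ratios are at most one and Eq. (9) holds. They are a limit of the corresponding entries of profiles in $\mathcal P_4$. If equality holds, the four subsystems can be taken to be binary. For every $n\ge4$, the cone $\mathcal K_n$ is not polyhedral, and in particular $\mathcal K_n\ne\mathcal B_n$.*

A linear companion of Eq. (9), valid on all of $\mathcal K_n$, is
$$
2m_{12}+3m_{23}+2m_{34}\le3m_{123}+3m_{234}. \tag{10}
$$

To go beyond linear response, consider overdamped Langevin subsystems $x_i\in\mathbb R^{d_i}$ with unit mobility and temperature. Under an arbitrary time-dependent force $F$,
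$$
\partial_tP=-\nabla\cdot(\nu P),\qquad \nu=F-\nabla\ln P,\qquad \Sigma_i=\int_0^1dt\int dx\,|\nu_i|^2P. \tag{11}
$$
The *Langevin profile* consists of the infima of $\sum_{i\in S}\Sigma_i$ over protocols that join two given smooth positive densities.

**Result 4 (finite displacements).** *For every $n$, the closure of the set of finite Langevin profiles, with arbitrary dimensions $d_i$, is $\mathcal B_n$.*

The last result returns to the models of Sec. II and describes the trade-off among Nash equilibria.

**Result 5 (Nash equilibria).** *Fix $\lambda^1,\dots,\lambda^K\in(0,\infty)^n$. A table $(\sigma_i^a)$ is a limit of tables $(\Sigma^{\rm N}_i(\lambda^a))$ of models if and only if there are positive semidefinite $K\times K$ matrices $\mathsf G_i$ with*
$$
\sigma_i^a=(\lambda_i^a)^2(\mathsf G_i)_{aa},\qquad \sum_j\lambda_j^a(\mathsf G_j)_{ab}=\sum_j\frac{\sigma_j^b}{\lambda_j^b}\qquad\text{for all }i,a,b. \tag{12}
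$$

## IV. Physical importance and example

### A. Physical interpretations

Each group has an optimal force field on its own edges. We show below that, for $T\subseteq S$, the angle between the fields of $T$ and $S$ in the Onsager metric is $\arccos\sqrt{m_T/m_S}$. The fields of $\{1,2\}$ and $\{3,4\}$ act on different edges and are orthogonal. Along the sequence
$$
\{1,2\}\subset\{1,2,3\}\supset\{2,3\}\subset\{2,3,4\}\supset\{3,4\},
$$
the field must therefore turn through a right angle, and every turn costs dissipation.

For example, suppose that the three pairs each have minimum $1$. Total balancedness allows both triples to have minimum $1$ as well. Equation (9) forces one triple to dissipate at least $1/\cos^2(\pi/8)=4-2\sqrt2\approx1.17$, and this constant is optimal. The form of Eq. (9) and its geometric origin parallel the arcsine inequality for quantum correlations [19].

The analogy between $\Sigma_{XY}$ and mutual information has a limit. The counterpart of conditional mutual information, $m_{123}+m_1-m_{12}-m_{13}$, can be negative. Indeed, the vector with $m_{12}=m_{13}=m_{123}=1$ and all other entries zero satisfies Eq. (8), so it is a limit of profiles.

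The inequalities also have a meaning far from equilibrium. At any instant of a multipartite process with positive one-way fluxes, define $\alpha_e$ as the ratio of force to flow [6], and put $\delta p=dp/dt$. Equation (3) then gives minimum partial entropy production *rates* at frozen coefficients, and $m_{[n]}$ is the excess rate of Ref. [6]. These rates form the profile of a model, so they lie in $\mathcal K_n$.

### B. Example: a chain of four Brownian particles

Let each of four particles on a line sit near $0$ or $1$. Initially the chain is aligned, with the patterns $0000$ and $1111$ equally likely. Finally it is alternating, with $0101$ and $1010$ equally likely.

One protocol moves particles $1$ and $3$, and another moves particles $2$ and $4$. In the limit of narrow peaks, every group finds one of these two protocols optimal (Appendix D). Hence
$$
m_S\to\min\{|S\cap\{1,3\}|,\ |S\cap\{2,4\}|\}. \tag{13}
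$$
All five entries in Eq. (9) tend to $1$. Its left side tends to zero, and Eq. (10) would read $7\le6$. No near-equilibrium model reproduces these five minima, whatever its state space and Onsager coefficients. The violation is possible because the two protocols pass through different intermediate distributions, so their costs are not measured in one common metric.

## V. Optimal potentials in linear irreversible thermodynamics

For a function $f$ on $\mathcal X$, let $\nabla_ef=(\mathsf B^{\rm T}f)_e$ be its increment along $e$, and define
$$
Q_i(f,g)=\sum_{e\in\mathcal E_i}\frac{\nabla_ef\,\nabla_eg}{\alpha_e}.
$$
Let $V_S$ be the space of functions of $x_S=(x_i)_{i\in S}$ alone. If $f\in V_S$ and $i\notin S$, then $Q_i(f,\cdot)=0$.

The *marginal network* of $S$ has the values of $x_S$ as vertices and $\bigcup_{i\in S}\mathcal E_i$ as edges, with parallel edges kept. A flow on these edges extends to a solution of $\mathsf BJ=\delta p$ exactly when it produces the marginal of $\delta p$, that is, when
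$$
\sum_{i\in S}\sum_{e\in\mathcal E_i}J_e\nabla_ef=\delta p\cdot f\qquad(f\in V_S). \tag{14}
$$
Necessity is clear. For sufficiency, Eq. (14) says that the remaining change sums to zero on each set with $x_S$ fixed. Each such set is connected by edges of the other subsystems, which can therefore carry that change.

The following lemma is Thomson's principle [20] for the marginal network.

**Lemma 1.** *Let $S$ be a group and $\lambda_i>0$ for $i\in S$. There is a unique $\phi\in V_S$ with zero sum such that*
$$
\sum_{i\in S}\lambda_iQ_i(\phi,f)=\delta p\cdot f\qquad(f\in V_S). \tag{15}
$$
*Every minimizer of $\sum_{i\in S}\Sigma_i/\lambda_i$ subject to $\mathsf BJ=\delta p$ has $\Sigma_i=\lambda_i^2Q_i(\phi,\phi)$ for $i\in S$.*

*Proof.* The kernel of the form in Eq. (15) consists of the constants, and $\delta p$ annihilates them. This gives existence and uniqueness. The flow $J_e=\lambda_i\nabla_e\phi/\alpha_e$ satisfies Eq. (14). If $J+J'$ also satisfies it, then
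$$
\sum_{i\in S}\lambda_i^{-1}\sum_{e\in\mathcal E_i}\alpha_eJ_eJ'_e=\sum_{i\in S}\sum_{e\in\mathcal E_i}J'_e\nabla_e\phi=0.
$$
The cost of $J+J'$ thus exceeds that of $J$ by $\sum_{i\in S}\Sigma_i(J')/\lambda_i$. ∎

Now take a finite list of such problems $(S_a,\lambda^a)$, $a\in A$, with potentials $\phi_a$. Call positive semidefinite matrices $\mathsf G_i$, indexed by $A$, *admissible* if
$$
\begin{aligned}
&(\mathsf G_i)_{ab}=0&&\text{unless }i\in S_a\cap S_b,\\
&\sum_{i\in S_a}\lambda_i^a(\mathsf G_i)_{ab}=R_b:=\sum_{i\in S_b}\lambda_i^b(\mathsf G_i)_{bb}&&\text{if }S_b\subseteq S_a.
\end{aligned} \tag{16}
$$
In any model, the Gram matrices $(\mathsf G_i)_{ab}=Q_i(\phi_a,\phi_b)$ are admissible. Indeed, by Eq. (15), both sums in the second line equal $\delta p\cdot\phi_b$. When every $S_a$ is $[n]$, this is the kernel decomposition known for Bessmertnyĭ functions [21].

The main step is the converse. Positive conductances and the product structure of the state space impose no further closed condition on the costs.

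**Lemma 2.** *For any admissible matrices, there is a sequence of models along which $Q_i(\phi_a,\phi_a)\to(\mathsf G_i)_{aa}$ for all $i$ and $a$.*

The proof is in Appendix B. It introduces one collective coordinate $\omega_a$ for each problem. Any member of $S_a$ can change $\omega_a$, but only a group containing all of $S_a$ can read it. Subsystem $i$ moves these coordinates with a diffusion matrix close to $\mathsf G_i$. Equation (16) then makes $\omega_a$ almost the optimal potential.

*Proof of Result 5.* By Appendix A and Lemma 1, $\Sigma_i^{\rm N}(\lambda^a)=(\lambda_i^a)^2Q_i(\phi_a,\phi_a)$ with $S_a=[n]$. For this list, Eq. (12) expresses admissibility. Its solvability is a closed condition on the table, because a bounded table bounds the diagonals, and hence all entries, of the $\mathsf G_i$. This proves necessity, and Lemma 2 proves sufficiency. ∎

*Proof of Result 1.* The conditions in Eq. (6) are linear, so $\mathcal K_n$ is a convex cone. It is closed because $\sum_i\operatorname{tr}\mathsf G_i=\sum_Sm_S$ bounds the matrices.

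Call a monotone $\{0,1\}$-valued vector $v$ a *veto vector* if some $j$ belongs to every $S$ with $v_S=1$. Taking $\mathsf G_j=vv^{\rm T}$ and the other matrices zero shows that $v\in\mathcal K_n$. In particular, $\mathcal K_n$ contains the vectors $u^U$, where $u^U_S=1$ if $S$ contains the group $U$ and $u^U_S=0$ otherwise. These vectors form a basis, so the interior is nonempty.

Let $A$ be the list of all groups, with all weights equal to one. Then Eq. (16) is Eq. (6), and Lemma 1 gives $m_S=\sum_iQ_i(\phi_S,\phi_S)$. Hence $\mathcal P_n\subseteq\mathcal K_n$, and $\mathcal P_n$ is dense in $\mathcal K_n$ by Lemma 2.

A convex set has the same interior as its closure, so it remains to show that $\mathcal P_n$ is convex. It is closed under nonnegative scaling. To add the profiles of two models, give subsystem $i$ the state $(x_i,x_i')$. Copy each edge $e$ of the first model at every $x'$, with conductance $1/(\alpha_e|\mathcal X'|)$, and treat the second model symmetrically. Prescribe the change $\delta p_x/|\mathcal X'|+\delta p'_{x'}/|\mathcal X|$.

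Apply Eq. (15) of each model with the state of the other held fixed, and average. This shows that $\phi_S(x)+\phi'_S(x')$ is the new potential. Its pairing with the prescribed change is $m_S+m_S'$. ∎

## VI. Minimum partial entropy productions for three and four subsystems

*Proof of Result 2.* Result 1 gives $\mathcal K_n\subseteq\mathcal B_n$, and vectors in $\mathcal B_3$ satisfy Eq. (8). Suppose that $m$ satisfies Eq. (8), and subtract $\sum_im_iu^{\{i\}}$. The remainder has zero singleton entries. If its triple entry is zero, it vanishes. Otherwise, normalize that entry to one.

The three pair entries then lie in $[0,1]$ and have sum at most $2$. The vertices of this polytope are the seven corners of the cube other than $(1,1,1)$. Each gives a veto vector, since any two pairs in $\{1,2,3\}$ intersect. Hence $m\in\mathcal K_3$. For $n\le2$, the remainder is a nonnegative multiple of $u^{[n]}$. ∎

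This decomposition of three-player games is known from Sprumont's work [22]. It does not extend to $\mathcal K_4$. Nonnegative combinations of veto vectors obey $m_{12}+m_{23}+m_{34}\le m_{123}+m_{234}$ [23], which the extremal values in Sec. IV A violate.

*Proof of Result 3.* Let $\psi_S$ be vectors with Gram matrix $\sum_i\mathsf G_i$. Equation (6) gives
$$
\psi_S\cdot\psi_T=m_T\quad(T\subseteq S),\qquad \psi_S\cdot\psi_T=0\quad(S\cap T=\emptyset). \tag{17}
$$
The four terms of Eq. (9) are therefore the successive angles between $\psi_{12},\psi_{123},\psi_{23},\psi_{234},\psi_{34}$. The first and last vectors are orthogonal. The triangle inequality on the sphere proves Eq. (9).

Appendix C obtains every positive tuple with equality as a limit of binary models. Given a tuple with strict inequality, lower it continuously in three stages.

1. Lower $m_{123}$ to $\max(m_{12},m_{23})$, and lower $m_{234}$ to $\max(m_{23},m_{34})$.
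2. If $m_{12}>m_{23}$, lower $m_{12}=m_{123}$ to $m_{23}$. If $m_{34}>m_{23}$, lower $m_{34}=m_{234}$ to $m_{23}$.
3. Lower the common value $m_{123}=m_{23}=m_{234}$ to $\max(m_{12},m_{34})$.

The entries stay positive and the four ratios stay at most one. At the end, three angles vanish and the remaining one is less than $\pi/2$. Equality in Eq. (9) therefore holds at some intermediate point. Each stage subtracts nonnegative multiples of vectors $u^U$, restricted to the five entries. The original tuple is thus an equality tuple plus the projection of an element of $\mathcal K_4$. The converse follows from Result 1.

Finally, consider the slice $m_{23}=1$, $m_{12}=m_{34}=y>0$, $m_{123}=m_{234}=z\in[1,2]$. There Eq. (9) reads $\sqrt{y/z}\le\cos(\pi/4-\arccos z^{-1/2})$, or
$$
y\le\frac z2+\sqrt{z-1}. \tag{18}
$$
This boundary is strictly concave. Projections and slices of polyhedra are polyhedra, so $\mathcal K_4$ is not polyhedral. For $n>4$, the cone $\mathcal K_n$ projects onto $\mathcal K_4$. To see this, restrict the matrices in one direction, and in the other replace each index $S$ by $S\cap[4]$, with zero entries for the empty set. ∎

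Equation (10) also follows from Eq. (17). Its right side minus its left side equals
$$
3\left|\psi_{123}-\tfrac23\psi_{12}-\tfrac12\psi_{23}\right|^2+3\left|\psi_{234}-\tfrac23\psi_{34}-\tfrac12\psi_{23}\right|^2+\tfrac23\left|\psi_{12}+\psi_{34}-\tfrac32\psi_{23}\right|^2 .
$$

## VII. Conclusion and discussion

We have determined, up to boundary points, all collections of minimum partial entropy productions in linear irreversible thermodynamics. The inequality $\Sigma_{XY}\ge0$ extends to total balancedness, which holds for any nonnegative additive cost. From four subsystems on, the common Onsager metric imposes further laws, all of which follow from Eq. (6). A violation of Eq. (9) or (10) rules out a multipartite linear-response description without any knowledge of the internal states or rates.

Two questions remain open. We have not determined which boundary points of $\mathcal K_n$ are attained exactly. In addition, the general construction uses many states per subsystem, although two suffice to approach equality in Eq. (9). If binary models obey linear inequalities that fail on $\mathcal K_n$, those inequalities would detect hidden internal states from dissipation alone.

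## Appendix A: Calculation of Nash equilibrium solution

Define $\Phi=\sum_i\Sigma_i/\lambda_i+\Lambda D$. The difference $C_i/\lambda_i-\Phi$ does not depend on the flow of player $i$, so Eq. (5) is a weighted potential game [24]. Since $\Phi$ is a strictly convex quadratic function, a flow is a Nash equilibrium exactly when it is the unique minimizer of $\Phi$.

At this flow, $\Phi$ is at most the minimum of $\sum_i\Sigma_i/\lambda_i$ subject to $\mathsf BJ=\delta p$. As $\Lambda\to\infty$, the flows therefore stay bounded and $D\to0$. Every limit point solves the constrained problem, whose solution is unique. This solution gives $\Sigma_i^{\rm N}(\lambda)$.

Now let $\lambda_i=1$ on $S$ and $\lambda_i=M$ elsewhere, and let $J^*$ attain $m_S$. Comparison with $J^*$ gives
$$
m_S\le\sum_{i\in S}\Sigma_i^{\rm N}(\lambda)\le m_S+M^{-1}\sum_{i\notin S}\Sigma_i(J^*).
$$
The middle term thus tends to $m_S$ as $M\to\infty$.

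## Appendix B: Construction of models from admissible matrices

We prove Lemma 2 using two standard devices: additive secret sharing [25], and the representation of a diffusion matrix by lattice jumps [26]. The parameters are $\epsilon>0$, an integer $L$, and $\eta>0$. Put $d=|A|$ and $A_i=\{a:i\in S_a\}$. Let $\hat b$ be the unit vector in direction $b\in A$, and let $\mathsf I_i$ be the diagonal projection onto the coordinates in $A_i$.

**Jumps.** Finite nonnegative combinations of the matrices $hh^{\rm T}$, $h\in\mathbb Z^{A_i}$, form a convex cone. By rational approximation, it is dense in the positive semidefinite cone on $\mathbb R^{A_i}$. It therefore contains the interior point $\mathsf G_i+\epsilon\mathsf I_i$. Adding weight $\epsilon$ to each unit vector, we obtain finitely many weights $\kappa_i(h)\ge0$, with $h\in\mathbb Z^{A_i}\setminus\{0\}$, such that
$$
\sum_h\kappa_i(h)hh^{\rm T}=\mathsf G_i+2\epsilon\mathsf I_i,\qquad \kappa_i(\hat b)\ge\epsilon\quad(b\in A_i). \tag{B1}
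$$
Take $L$ larger than $|h|_1=\sum_b|h_b|$ for every jump used.

**The model.** The state of subsystem $i$ is $x_i=(x_{i,a})_{a\in A_i}\in(\mathbb Z/L\mathbb Z)^{A_i}$. Define
$$
\omega_a(x)=\sum_{i\in S_a}x_{i,a}\bmod L\ \in\{0,\dots,L-1\}.
$$
The map $x\mapsto\omega$ is onto the box $\Omega=\{0,\dots,L-1\}^A$, and its fibers have equal size. Let $\Omega_h=\{\omega\in\Omega:\omega+h\in\Omega\}$, with addition in $\mathbb Z^A$, and let $\nabla_hf(\omega)=f(\omega+h)-f(\omega)$.

Give conductance $\eta$ to every pair of states that differ in exactly one subsystem. For each $i$, $h$, and $x$ with $\omega(x)\in\Omega_h$, add conductance $\kappa_i(h)/|\mathcal X|$ to the edge that replaces $x_i$ by $x_i+h$. This edge takes $\omega$ to $\omega+h$. For functions $f,g$ of $\omega$, we then have
$$
Q_i(f,g)=\sum_h\kappa_i(h)L^{-d}\sum_{\omega\in\Omega_h}\nabla_hf\,\nabla_hg+\eta Q_i'(f,g), \tag{B2}
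$$
where $Q_i'$ is the form with unit conductances.

Define $\ell_h(f)=L^{-d}\sum_{\omega\in\Omega_h}\nabla_hf$. Let $\delta p$ be the unique vector, constant on the fibers of $\omega$, such that
$$
\delta p\cdot f=\sum_bR_b\,\ell_{\hat b}(f) \tag{B3}
$$
for all functions $f$ of $\omega$. Taking $f=1$ shows that $\delta p$ has zero sum.

**Form of the potentials.** The translations of $\mathcal X$ that fix $\omega$ preserve the conductances, $\delta p$, and every $V_S$. They act transitively on each fiber. By uniqueness in Lemma 1, each $\phi_a$ is a function of $\omega$.

If $S_b\not\subseteq S_a$, choose $j\in S_b\setminus S_a$. Changing $x_{j,b}$ changes $\omega_b$ arbitrarily, but changes neither the other coordinates of $\omega$ nor $\phi_a$. Hence $\phi_a$ depends only on those $\omega_b$ with $S_b\subseteq S_a$.

**Error estimate.** Fix $a$, and put
$$
f=\phi_a-\omega_a\in V_{S_a},\qquad \|f\|^2=\sum_{i\in S_a}\lambda_i^aQ_i(f,f),\qquad q_b=L^{-d}\sum_{\omega\in\Omega_{\hat b}}(\nabla_{\hat b}f)^2 .
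$$
Constants below depend only on the given data and on their subscripts. If $S_b\not\subseteq S_a$, then $q_b=\ell_{\hat b}(f)=0$. Otherwise, choose $i\in S_b$. Equations (B1) and (B2) give $\epsilon q_b\le Q_i(f,f)$. In both cases,
$$
|\ell_{\hat b}(f)|\le\sqrt{q_b}\le C\epsilon^{-1/2}\|f\|. \tag{B4}
$$

Next, telescope $\nabla_hf$ along a fixed shortest lattice path from $0$ to $h$. For $\omega\in\Omega_h$, the translated path stays in $\Omega$. Each of the $|h_b|$ steps in direction $b$ contributes to $\ell_h(f)$ the sum of $\operatorname{sgn}(h_b)L^{-d}\nabla_{\hat b}f$ over a translate of $\Omega_h$ inside $\Omega_{\hat b}$. This translate omits at most $L^d-|\Omega_h|\le|h|_1L^{d-1}$ points. The Cauchy–Schwarz inequality on the omitted points gives
$$
\Big|\ell_h(f)-\sum_bh_b\ell_{\hat b}(f)\Big|\le\sqrt{\frac{|h|_1}{L}}\sum_b|h_b|\sqrt{q_b}\le\frac{C_\epsilon}{\sqrt L}\|f\|. \tag{B5}
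$$

Since $\nabla_h\omega_a=h_a$, Eqs. (15), (B2), and (B3) yield
$$
\|f\|^2=\sum_bR_b\ell_{\hat b}(f)-\sum_{i\in S_a}\lambda_i^a\sum_h\kappa_i(h)h_a\ell_h(f)-\eta\sum_{i\in S_a}\lambda_i^aQ_i'(\omega_a,f). \tag{B6}
$$
By Eqs. (B1) and (B5), the middle sum equals, up to an error of at most $C_\epsilon L^{-1/2}\|f\|$,
$$
\sum_b\sum_{i\in S_a}\lambda_i^a(\mathsf G_i+2\epsilon\mathsf I_i)_{ab}\,\ell_{\hat b}(f)=\sum_bR_b\ell_{\hat b}(f)+2\epsilon\,\ell_{\hat a}(f)\sum_{i\in S_a}\lambda_i^a.
$$
Here we used Eq. (16), which applies because only indices with $S_b\subseteq S_a$ contribute.

The terms containing $R_b$ cancel in Eq. (B6). The term proportional to $\epsilon$ is at most $C\sqrt\epsilon\,\|f\|$ in absolute value, by Eq. (B4). The last term of Eq. (B6) is at most $C_{\epsilon,L}\sqrt\eta\,\|f\|$ in absolute value, by the Cauchy–Schwarz inequality and $\eta Q_i'(f,f)\le Q_i(f,f)$. Thus
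$$
\|\phi_a-\omega_a\|\le C\sqrt\epsilon+C_\epsilon L^{-1/2}+C_{\epsilon,L}\sqrt\eta. \tag{B7}
$$

For $i\in S_a$, Eqs. (B1) and (B2) also give
$$
|Q_i(\omega_a,\omega_a)-(\mathsf G_i)_{aa}|\le2\epsilon+C_\epsilon L^{-1}+C_{\epsilon,L}\eta. \tag{B8}
$$
Choose first $\epsilon$ small, then $L$ large, and then $\eta$ small. The right sides of Eqs. (B7) and (B8) become arbitrarily small for all $a$ at once. The triangle inequality for the seminorm of $Q_i$ gives $Q_i(\phi_a,\phi_a)\to(\mathsf G_i)_{aa}$. For $i\notin S_a$, both quantities are zero. ∎

## Appendix C: Equality for four binary subsystems

Let $\theta_1,\dots,\theta_4$ be the four terms of Eq. (9) for the target tuple, and suppose that their sum is $\pi/2$. The tuple depends continuously on $m_{23}$ and these angles, so we may assume that all four angles are positive. Put
$$
\theta=\theta_1+\theta_2,\qquad \alpha_X=\frac{m_{23}}{\cos^2\theta},\qquad \alpha_Y=\frac{m_{23}}{\sin^2\theta}.
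$$

On the states $x_1x_2x_3x_4\in\{0,1\}^4$, single out the edges
$$
e_1:0000\to0100,\quad e_2:0101\to0111,\quad e_3:1110\to1010,\quad e_4:0010\to0000.
$$
Set $\alpha_{e_1}=\alpha_{e_3}=\alpha_X/2$ and $\alpha_{e_2}=\alpha_{e_4}=\alpha_Y/2$. Give the other 28 edges conductance $\eta$. The four distinguished edges have the following images in the marginal networks.

| Group | $e_1$ | $e_2$ | $e_3$ | $e_4$ |
|---|---|---|---|---|
| 12 | $00\to01$ | absent | $11\to10$ | absent |
| 123 | $000\to010$ | $010\to011$ | $111\to101$ | $001\to000$ |
| 23 | $00\to10$ | $10\to11$ | $11\to01$ | $01\to00$ |
| 234 | $000\to100$ | $101\to111$ | $110\to010$ | $010\to000$ |
| 34 | absent | $01\to11$ | absent | $10\to00$ |

For the group $23$ they form the square of Ref. [10]. For each of the other four groups they form a forest.

Consider the flows $J(s)=(s,s-1,s,s-1)$ on $(e_1,e_2,e_3,e_4)$. On the square they differ by a rotation, and they are exactly the flows that produce one fixed change $g''(x_2,x_3)$. The partial entropy productions of subsystems $2$ and $3$ are the squared coordinates of
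$$
\zeta(s)=\big(\sqrt{\alpha_X}\,s,\ \sqrt{\alpha_Y}\,(1-s)\big).
$$
This point runs over the line $\zeta_1\cos\theta+\zeta_2\sin\theta=\sqrt{m_{23}}$. At polar angle $\vartheta$, its squared length is $m_{23}/\cos^2(\vartheta-\theta)$.

Choose $s$ with polar angle $\theta_1=\theta-\theta_2$, and $s'$ with polar angle $\pi/2-\theta_4=\theta+\theta_3$. Both lie in $(0,1)$. In the notation of Ref. [10], these are two Nash flows on the square, with $s=r/(\gamma+r)$ for two penalty ratios $r$, where $\gamma=\alpha_X/\alpha_Y=\tan^2\theta$.

Let $g(x_1,x_2,x_3)$ be the change produced by $J(s)$ in the network of $123$. Let $g'(x_2,x_3,x_4)$ be the change produced by $J(s')$ in the network of $234$. Both have marginal $g''$. Hence
$$
\delta p_x=\tfrac12g(x_1,x_2,x_3)+\tfrac12g'(x_2,x_3,x_4)-\tfrac14g''(x_2,x_3)
$$
has zero sum and has marginals $g$ and $g'$.

Now let $\eta\to0$. In each of the five marginal networks, the required change can be produced on the distinguished edges, so the minimum stays bounded. The optimal flows on the other edges are then $O(\sqrt\eta)$. Taking limit points shows that each minimum converges to the minimum over flows on the distinguished edges alone.

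On a forest such a flow is unique. The limits for the groups $123$ and $12$ are therefore
$$
|\zeta(s)|^2=\frac{m_{23}}{\cos^2\theta_2}=m_{123},\qquad \zeta_1(s)^2=m_{123}\cos^2\theta_1=m_{12},
$$
and those for $234$ and $34$ are
$$
|\zeta(s')|^2=\frac{m_{23}}{\cos^2\theta_3}=m_{234},\qquad \zeta_2(s')^2=m_{234}\cos^2\theta_4=m_{34}.
$$
For the group $23$, the limit is the squared distance from the origin to the line, which is $m_{23}$. The other entries of the profile need not stay bounded. ∎

## Appendix D: Optimal transport and finite displacements

We prove Result 4. The argument for Eq. (4) applies to nearly optimal protocols, so every finite Langevin profile lies in $\mathcal B_n$.

Conversely, let $m\in\mathcal B_n$. We use the representation of Kalai and Zemel [18]: there are nonnegative vectors $c^1,\dots,c^K$ such that
$$
m_S=\min_k\sum_{i\in S}c_i^k\qquad\text{for all groups }S. \tag{D1}
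$$
To recall its proof, fix $S$. Linear programming duality applied to Eq. (4) gives $c_i\ge0$, $i\in S$, with $\sum_{i\in T}c_i\ge m_T$ for all $T\subseteq S$ and equality for $T=S$. Put $c_i=m_{[n]}$ outside $S$. One such vector for each group gives Eq. (D1).

For a bit string $\beta\in\{0,1\}^K$, place subsystem $i$ at
$$
\xi_i(\beta)=\Big(\sqrt{c_i^1}\,\beta_1,\dots,\sqrt{c_i^K}\,\beta_K\Big)\in\mathbb R^K.
$$
Let $P^{\rm i}$ be the equal mixture of Gaussians centered at the points $\xi(\beta)$ with $\beta$ of even parity, with variance $\rho^2$ in every coordinate. Define $P^{\rm f}$ in the same way using odd parity.

For the upper bound, fix $k$. Move each Gaussian at constant velocity to the center obtained by flipping bit $k$. This takes $P^{\rm i}$ to $P^{\rm f}$. The mixture obeys the continuity equation, with $\nu$ equal to the conditional mean of the component velocities given the position. The force $F=\nu+\nabla\ln P$ realizes this motion. Jensen's inequality gives $\Sigma_i\le c_i^k$. Optimizing over $k$ shows that the infimum for $S$ is at most $m_S$.

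For the lower bound, we use the subsystem speed limit [9],
$$
\sum_{i\in S}\Sigma_i\ge\mathcal W(P_S^{\rm i},P_S^{\rm f})^2,
$$
where $\mathcal W$ is the $L^2$-Wasserstein distance and $P_S$ is the marginal density of $x_S$. An even string and an odd string differ in some bit. By Eq. (D1), their centers are at distance at least $\sqrt{m_S}$ in the coordinates of $S$. Gaussian smoothing moves each marginal by at most $\rho\sqrt{nK}$ in $\mathcal W$. Therefore
$$
\mathcal W(P_S^{\rm i},P_S^{\rm f})\ge\sqrt{m_S}-2\rho\sqrt{nK}.
$$
The Langevin profile thus converges to $m$ as $\rho\to0$. ∎

The example of Sec. IV B is the case $c^1=(1,0,1,0)$ and $c^2=(0,1,0,1)$, with the unused coordinates omitted.
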